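\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}_{f_{0,n}}}
\newcommand{\EE}{\mathbb{E}_{f_{0,n}}}
\newcommand{\post}{\pi_{n,\alpha}^{LAN}}

\begin{document}

\title{A short proof of the convergence of\\ power posterior moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power posterior results from applying Bayes' rule to a likelihood raised to a fixed power. Ray, Avella Medina and Rush showed that, in possibly misspecified locally asymptotically normal models, the rescaled power posterior approaches a Gaussian in a polynomially weighted $L_1$ distance, so that its moments approach the Gaussian moments. We give a short, self-contained proof under the same assumptions. It integrates one pointwise inequality between two densities. It neither estimates the normalizing constant of the posterior nor invokes a Bernstein-von Mises theorem, which instead comes out as the unweighted case. We also identify the tail condition that is necessary and sufficient for the result, and show that posterior concentration alone is not enough.
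\end{abstract}

\begin{IEEEkeywords}
power posterior, posterior moments, Bernstein-von Mises, weighted total variation
\end{IEEEkeywords}

\section{Introduction}
This note concerns the large sample behavior of $\alpha$-posteriors, or power posteriors, in which the likelihood enters Bayes' rule with an exponent $\alpha>0$. For $\alpha=1$, Kleijn and van der Vaart \cite{KV12} proved a Bernstein-von Mises theorem that allows the model to be misspecified, and \cite{MORV22} extended it to other powers. Ray, Avella Medina and Rush \cite[Theorem 1]{RAR23} then showed that, under a bound on a posterior moment, the Gaussian approximation survives multiplication by a polynomial weight. They concluded that the $\alpha$-posterior mean and the maximum likelihood estimator (MLE) have the same limit law. Their later work \cite{RAR26} treats powers that depend on the data.

The proof in \cite{RAR23} follows the method of \cite[Chapter 10]{vdV98} and \cite{KV12,MORV22}. It renormalizes both densities on a ball, writes their ratio as an average of cross-ratios, and applies Jensen's inequality. A lemma from \cite{MORV22} controls the cross-ratios on growing balls, and further estimates handle the tails and the exceptional events. A second classical method, used under other assumptions, proves convergence of the unnormalized posterior, deduces the behavior of the normalizing constant, and then divides \cite[Section 6.8]{TPE}, \cite{CH03,Miller21}. Weighted distances already appear in \cite{TPE,CH03}, and \cite[Proposition 3.6]{HK} gives a nonasymptotic, unweighted form of the division step. One could also derive the theorem from \cite{MORV22} by uniform integrability, but that leaves the main work to the citation.

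We prove \cite[Theorem 1]{RAR23} directly from two observations. \textbf{(I)} On a fixed ball, the posterior and the Gaussian are nearly proportional. Whatever the constant of proportionality is, one of the two densities therefore nearly dominates the other on the ball. \textbf{(II)} The difference of the densities has integral zero, so a multiple of it can be added to the integrand at no cost. With the right multiple, the one-sided bound from \textbf{(I)} is all that is needed. The whole proof consists of Section~\ref{sec:proof} and Lemma~\ref{lem:main}.

Both observations have precedents. The second is a weighted form of the identity $\int|\varphi-\psi|=2\int(\varphi-\psi)^+$ behind Scheff\'e's lemma \cite{Scheffe}. Ordering two densities by symmetry occurs in the proof of \cite[Lemma 1]{RAR23}, where their masses on a compact set are compared before Jensen's inequality is applied. Our treatment of the tails is the usual truncation by a higher moment. The contribution here is to combine these devices so that renormalization, cross-ratios, growing balls and estimates of the normalizing constant all become unnecessary.

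\section{Main Results}
\subsection{Notation and preliminaries}
We keep the notation of \cite{RAR23} where possible. The $N(\mu,\Sigma)$ density is $\phi(\cdot|\mu,\Sigma)$, and $B_0(r)=\{h\in\R^p:\|h\|_2\le r\}$. We write $x^+=\max\{x,0\}$ and
\[
\|h^{\otimes k}\|_1=\sum_{i_1,\dots,i_k=1}^p|h_{i_1}\cdots h_{i_k}|=\|h\|_1^k.
\]
Integrals are over $\R^p$ unless a domain is shown.

\textbf{Statistical model:} The sample $X^n$ has density $f_{0,n}$, which need not belong to the working model $\{f_n(\cdot|\theta):\theta\in\Theta\subseteq\R^p\}$. The observations may be dependent. The symbols $\PP$, $\EE$, $o_P(1)$ and $O_P(1)$ refer to $f_{0,n}$, and $\hat\theta^{ML}$ maximizes $f_n(X^n|\theta)$.

\textbf{Power posterior:} For a prior density $\pi$ and a fixed $\alpha>0$, the $\alpha$-posterior is the probability density
\[
\pi_{n,\alpha}(\theta|X^n)\propto f_n(X^n|\theta)^\alpha\pi(\theta),
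\]
extended by zero outside $\Theta$. With $\theta^*$ as in \textbf{(A0)} below, the local parameter $h=\sqrt n(\theta-\theta^*)$ has density
\[
\post(h)=n^{-p/2}\pi_{n,\alpha}(\theta^*+h/\sqrt n\,|X^n).
\]

\subsection{Assumptions}
The hypotheses are those of \cite{RAR23}.
\begin{itemize}
\item[\textbf{(A0)}] The MLE is unique, and for some interior point $\theta^*$ of $\Theta$ the sequence $\Delta_n=\sqrt n(\hat\theta^{ML}-\theta^*)$ converges in law to a normal distribution $N(0,\tilde V_{\theta^*})$.
\item[\textbf{(A1)}] Near $\theta^*$, the density $\pi$ is positive and continuous.
\item[\textbf{(A2)}] For some positive definite $V_{\theta^*}$, the remainder
\begin{align*}
R_n(h)={}&\log\frac{f_n(X^n|\theta^*+h/\sqrt n)}{f_n(X^n|\theta^*)}\\
&-h^TV_{\theta^*}\Delta_n+\tfrac12h^TV_{\theta^*}h
\end{align*}
obeys $\sup_{h\in K}|R_n(h)|=o_P(1)$ for each compact $K\subset\R^p$.
\item[\textbf{(A3)}] For some $k_0\in\mathbb N$ and $\gamma>0$, with $m=k_0(1+\gamma)$,
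\[
\limsup_{n\to\infty}\EE\Big[\int\|h\|_2^m\,\post(h)\,dh\Big]<\infty.
\]
\end{itemize}
In \cite{RAR23}, the expectation in \textbf{(A3)} is said to be finite, and the proof bounds it by a constant that does not depend on $n$. We have made this uniformity explicit. Proposition~\ref{prop:example} shows that the theorem is false without it. From \textbf{(A0)}, our proof of Theorem~\ref{thm:moments} uses only that $\theta^*$ is interior and that $\Delta_n=O_P(1)$.

\subsection{Convergence of power posterior moments}
The Gaussian approximation to $\post$ is
\[
\phi_n(h)=\phi\big(h\,\big|\,\Delta_n,V_{\theta^*}^{-1}/\alpha\big).
\]
(The formula for $\phi_n$ in \cite{RAR23} carries an extra factor $n^{-p/2}$. This is a misprint, as Remark 1 there states that $\phi_n$ integrates to one.)

\begin{Theorem}[{\cite[Theorem 1]{RAR23}}]\label{thm:moments}
Under \textbf{(A0)}--\textbf{(A3)}, every integer $k$ with $1\le k\le k_0$ satisfies
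\[
\int\|h^{\otimes k}\|_1\,\big|\post(h)-\phi_n(h)\big|\,dh=o_P(1).
\]
\end{Theorem}

Since $\|h\|_2^k\le\|h^{\otimes k}\|_1\le p^{k/2}\|h\|_2^k$, the conclusion is equivalent to $Z_n=o_P(1)$, where
\begin{equation}\label{eq:Z}
Z_n=\int\|h\|_2^k\,\big|\post(h)-\phi_n(h)\big|\,dh.
\end{equation}

\subsection{Asymptotic normality of the Bayes estimator}
As in \cite{RAR23}, the case $k=1$ gives the limit law of the posterior mean $\hat\theta^B=\int\theta\,\pi_{n,\alpha}(\theta|X^n)\,d\theta$.

\begin{Theorem}[{\cite[Theorem 2]{RAR23}}]\label{thm:mean}
Under \textbf{(A0)}--\textbf{(A3)}, we have $\sqrt n(\hat\theta^B-\hat\theta^{ML})=o_P(1)$. Hence $\sqrt n(\hat\theta^B-\theta^*)$ converges in law to $N(0,\tilde V_{\theta^*})$.
\end{Theorem}

\subsection{The role of the moment assumption}
The next two statements are not needed for either theorem. They show how far \textbf{(A3)} can be weakened. For real $k\ge0$, define $Z_n$ by \eqref{eq:Z} and put
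\[
T_{n,k}(r)=\int_{\|h\|_2>r}\|h\|_2^k\,\post(h)\,dh.
\]
In this notation, the posterior concentration condition of \cite{KV12,MORV22} reads
\begin{equation}\label{eq:conc}
\EE[T_{n,0}(r_n)]\to0\quad\text{whenever }r_n\to\infty.
\end{equation}

\begin{Proposition}\label{prop:iff}
Assume \textbf{(A0)}--\textbf{(A2)} and let $k\ge0$. Then $Z_n=o_P(1)$ if and only if, for every $\epsilon>0$,
\begin{equation}\label{eq:UI}
\lim_{r\to\infty}\limsup_{n\to\infty}\PP\big(T_{n,k}(r)>\epsilon\big)=0.
\end{equation}
For $k=0$, condition \eqref{eq:conc} implies \eqref{eq:UI}, and so yields the Bernstein-von Mises theorem.
\end{Proposition}

\begin{Proposition}\label{prop:example}
For every $\alpha>0$, there are a model and a prior that satisfy \textbf{(A0)}--\textbf{(A2)} and \eqref{eq:conc}, such that the expectation in \textbf{(A3)} is finite for all $n$ and $m$, but $Z_n=o_P(1)$ fails for every $k\ge1$.
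\end{Proposition}

\section{Discussion}
Our argument separates the theorem into a deterministic inequality and two stochastic inputs. The first input is that the log-ratio of the two densities is nearly constant on each fixed ball. The second is that their $m$th moments are bounded in probability. In particular, the expectation in \textbf{(A3)} can be replaced by an $O_P(1)$ bound, which is the type of moment condition adopted in \cite{RAR26}. Lemma~\ref{lem:main} itself makes no use of the Gaussian form of the limit.

The discussion in \cite{RAR23} conjectures that posterior concentration suffices for $k=1$ and $k=2$. Proposition~\ref{prop:example} shows that, in the generality of Theorem~\ref{thm:moments}, it does not. A posterior mass of order $n^{-1/2}$ at a fixed distance from $\theta^*$ is compatible with \eqref{eq:conc}, yet it contributes a nonvanishing amount to the first absolute moment of $h$.

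\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{thm:moments}}\label{sec:proof}
Fix $r>0$. We bound $Z_n$ for each value of the data.

\noindent\textbf{Inside the ball.}
For large $n$, the points $\theta^*+h/\sqrt n$ with $h\in B_0(r)$ lie in $\Theta$ and have positive prior density. Set
\[
\rho_n(h)=\alpha R_n(h)+\log\frac{\pi(\theta^*+h/\sqrt n)}{\pi(\theta^*)}
\]
and $\eta_n(r)=\sup_{h\in B_0(r)}|\rho_n(h)|$, read as $\infty$ if $R_n$ is undefined somewhere on the ball. By \textbf{(A1)} and \textbf{(A2)}, $\eta_n(r)=o_P(1)$. When $\eta_n(r)$ is finite, the definition of $R_n$ shows that, as functions of $h\in B_0(r)$,
\begin{align*}
\post(h)&\propto e^{\rho_n(h)}\,e^{\alpha h^TV_{\theta^*}\Delta_n-\frac\alpha2h^TV_{\theta^*}h}\\
&\propto e^{\rho_n(h)}\phi_n(h),
\end{align*}
with positive constants of proportionality. Lemma~\ref{lem:main} then gives
\begin{equation}\label{eq:key}
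\frac{Z_n}{2}\le r^k\eta_n(r)+\int_{\|h\|_2>r}\|h\|_2^k\,(\post+\phi_n)\,dh.
\end{equation}
This holds trivially when $\eta_n(r)=\infty$.

\noindent\textbf{Outside the ball.}
As $m>k$, the integral in \eqref{eq:key} is at most $r^{k-m}S_n$, where
\[
S_n=\int\|h\|_2^m\,(\post+\phi_n)\,dh.
\]
The posterior part of $S_n$ is $O_P(1)$ by \textbf{(A3)} and Markov's inequality. The Gaussian part is $O_P(1)$ by \textbf{(A0)}, because with $W\sim N(0,V_{\theta^*}^{-1}/\alpha)$,
\begin{equation}\label{eq:gauss}
\int\|h\|_2^m\,\phi_n\,dh\le2^m\big(\|\Delta_n\|_2^m+\mathbb E\|W\|_2^m\big).
\end{equation}

\noindent\textbf{Final bound.}
We have $Z_n\le2r^k\eta_n(r)+2r^{k-m}S_n$. So for every $\epsilon>0$,
\[
\limsup_n\PP(Z_n>4\epsilon)\le\limsup_n\PP(S_n>\epsilon r^{m-k}).
\]
The right side tends to zero as $r\to\infty$, since $S_n=O_P(1)$. \qed

\begin{Remark}
The proof in \cite{RAR23} passes through $\EE[Z_n]\to0$, using moment bounds on $\Delta_n$ that are not part of \textbf{(A0)}. If one adds the hypothesis $\limsup_n\EE\|\Delta_n\|_2^m<\infty$, that limit follows here too. Indeed, $\limsup_n\EE[S_n]$ is then finite, and $Z_n^{m/k}\le2^{m/k-1}S_n$ by H\"older's inequality, which gives uniform integrability for large $n$.
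\end{Remark}

\subsection{Proof of Theorem \ref{thm:mean}}
This deduction is the one in \cite{RAR23}. By \textbf{(A3)}, $\hat\theta^B$ exists almost surely for large $n$. The densities $\post$ and $\phi_n$ have means $\sqrt n(\hat\theta^B-\theta^*)$ and $\Delta_n$, so
\[
\sqrt n(\hat\theta^B-\hat\theta^{ML})=\int h\,(\post-\phi_n)\,dh.
\]
This is $o_P(1)$ by Theorem~\ref{thm:moments} with $k=1$. Now apply \textbf{(A0)} and Slutsky's lemma. \qed

\subsection{Proof of Proposition \ref{prop:iff}}
The derivation of \eqref{eq:key} is valid for all real $k\ge0$ and does not use \textbf{(A3)}. Let $G_n=\int\|h\|_2^{k+1}\phi_n\,dh$, which is $O_P(1)$ as in \eqref{eq:gauss}. By \eqref{eq:key} and by the triangle inequality, respectively,
\begin{align*}
Z_n&\le2r^k\eta_n(r)+2T_{n,k}(r)+2G_n/r,\\
T_{n,k}(r)&\le Z_n+G_n/r.
\end{align*}
Letting $n\to\infty$ and then $r\to\infty$ proves both implications.

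If \eqref{eq:UI} fails for $k=0$, there are $\delta>0$ and $n_1<n_2<\cdots$ such that $T_{n_j,0}(j)$ has expectation greater than $\delta$ for all $j$. Taking $r_n=j$ for $n_j\le n<n_{j+1}$ then violates \eqref{eq:conc}. \qed

\subsection{Proof of Proposition \ref{prop:example}}
Take $\Theta=\R$, the uniform prior on $[-1,1]$, and i.i.d.\ $N(0,1)$ data. With $g_n(x|\theta)=\prod_{i=1}^n\phi(x_i|\theta,1)$ and $\epsilon_n=n^{-1/\alpha}$, let
\[
f_n(x|\theta)=\frac{g_n(x|\theta)+\epsilon_n\,g_n(x|0)}{1+\epsilon_n}.
\]
The MLE is the sample mean, so \textbf{(A0)} and \textbf{(A1)} hold with $\theta^*=0$. All quantities below depend on the data only through $\Delta_n$, whose law is $N(0,1)$ for every $n$. We may therefore compute limits at a fixed value $\Delta_n=\Delta$. With $V_{\theta^*}=1$,
\[
R_n(h)=\log\frac{1+\epsilon_ne^{h^2/2-h\Delta}}{1+\epsilon_n}\to0
\]
uniformly on compact sets, which gives \textbf{(A2)}.

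The density $\post$ is supported on $|h|\le\sqrt n$, so the expectation in \textbf{(A3)} is at most $n^{m/2}$. On this interval $\post$ is proportional to $u_n(h)=(e^{h\Delta-h^2/2}+\epsilon_n)^\alpha$. Writing $v(h)=e^{\alpha(h\Delta-h^2/2)}$, we have
\[
\max\{v,1/n\}\le u_n\le2^\alpha(v+1/n).
\]
Hence, if $r_n\to\infty$,
\[
T_{n,0}(r_n)\le\frac{2^\alpha\big(\int_{|h|>r_n}v\,dh+2/\sqrt n\big)}{\int_{-1}^1v\,dh}\to0,
\]
and \eqref{eq:conc} follows by bounded convergence. On the other hand, for $k\ge1$,
\[
T_{n,k}(\sqrt n/2)\ge\frac{(\sqrt n/2)^k\,n^{-1/2}}{2^\alpha(\int v\,dh+2)}\ge\frac{2^{-k-\alpha}}{\int v\,dh+2},
\]
while the corresponding tail integral of $\phi_n$ tends to zero. Thus $\liminf_nZ_n>0$ for every $\Delta$, which rules out convergence to zero in probability. \qed

\section{Technical Lemma}
\begin{Lemma}\label{lem:main}
Let $\varphi$ and $\psi$ be probability densities on $\R^p$, and let $k\ge0$ and $r>0$. Suppose that on $B_0(r)$ we have $\psi=c\,e^{\rho}\varphi$, where $c>0$ is a constant and $\rho$ is a function with $|\rho|\le\eta$. Then
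\begin{multline*}
\int\|h\|_2^k\,|\varphi-\psi|\,dh\\
\le2r^k\eta+2\int_{\|h\|_2>r}\|h\|_2^k\,|\varphi-\psi|\,dh.
\end{multline*}
\end{Lemma}

\begin{proof}
Exchanging $\varphi$ and $\psi$ replaces $(c,\rho)$ by $(1/c,-\rho)$ and leaves the claim unchanged, so we may assume $c\ge1$. Then $D=\varphi-\psi$ satisfies $D\le(1-e^{-\eta})\varphi\le\eta\varphi$ on $B_0(r)$. Since $\int D\,dh=0$,
\[
\int\|h\|_2^k\,|D|\,dh=\int\big(\|h\|_2^k\,|D|+r^kD\big)\,dh.
\]
On $B_0(r)$, the last integrand is at most
\[
r^k(|D|+D)=2r^kD^+\le2r^k\eta\,\varphi.
\]
Off $B_0(r)$, it is at most $2\|h\|_2^k\,|D|$. Integrating these two bounds proves the claim.
\end{proof}

\begin{Remark}
The factor $2$ in front of the tail integral cannot be lowered. Let $\varphi$ be positive on $B_0(r)$ and zero elsewhere, let $\chi$ be a compactly supported density that vanishes on $B_0(r)$, and take $\psi=(\varphi+\chi)/2$. The hypothesis holds with $\eta=0$. The left side is $\frac12\int\|h\|_2^k(\varphi+\chi)\,dh$ and the tail integral is $\frac12\int\|h\|_2^k\chi\,dh$. Their ratio approaches $2$ as $\varphi$ and $\chi$ concentrate near the sphere $\|h\|_2=r$. The same pair shows that \cite[Lemma 1]{RAR23}, whose tail term has coefficient $1$, does not hold as stated. By the proof above, the theorems of \cite{RAR23} are unaffected.
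\end{Remark}

\begin{thebibliography}{10}

\bibitem{MORV22}
M.~Avella Medina, J.~L.~Montiel Olea, C.~Rush, and A.~Velez, ``On the robustness to misspecification of $\alpha$-posteriors and their variational approximations,'' \emph{Journal of Machine Learning Research}, vol.~23, pp.~1--51, 2022.

\bibitem{CH03}
V.~Chernozhukov and H.~Hong, ``An MCMC approach to classical estimation,'' \emph{Journal of Econometrics}, vol.~115, pp.~293--346, 2003.

\bibitem{HK}
T.~Helin and R.~Kretschmann, ``Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems,'' arXiv:2012.06603, 2020.

\bibitem{KV12}
B.~J.~K.~Kleijn and A.~W.~van der Vaart, ``The Bernstein-von-Mises theorem under misspecification,'' \emph{Electronic Journal of Statistics}, vol.~6, pp.~354--381, 2012.

\bibitem{TPE}
E.~L.~Lehmann and G.~Casella, \emph{Theory of Point Estimation}, 2nd ed. Springer, 1998.

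\bibitem{Miller21}
J.~W.~Miller, ``Asymptotic normality, concentration, and coverage of generalized posteriors,'' \emph{Journal of Machine Learning Research}, vol.~22, pp.~1--53, 2021.

\bibitem{RAR23}
R.~Ray, M.~Avella Medina, and C.~Rush, ``Asymptotics for power posterior mean estimation,'' arXiv:2310.07900, 2023.

\bibitem{RAR26}
R.~Ray, M.~Avella Medina, and C.~Rush, ``Statistical guarantees for data-driven posterior tempering,'' arXiv:2601.09122, 2026.

\bibitem{Scheffe}
H.~Scheff\'e, ``A useful convergence theorem for probability distributions,'' \emph{Annals of Mathematical Statistics}, vol.~18, pp.~434--438, 1947.

\bibitem{vdV98}
A.~W.~van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
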